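# The Randomized Complexity of the Split Common Fixed Point Problem for Many Directed Operators

Claude

*Autonomous unpublished manuscript*

We count the operator evaluations needed to solve a split common fixed point problem with $p$ directed operators in $\mathbb R^N$, $r$ directed operators in the image space, and a matrix of rank $d$. The solution set is assumed to contain a ball of known radius $\rho$ inside a known ball of radius $R$. We give a randomized algorithm that finds an exact solution with $p\sqrt N+r\sqrt d$ evaluations, up to logarithmic factors and an additive term polynomial in $N$, $\log(R/\rho)$ and $\log(p+r)$. For $p,r\ge2$ and $R/\rho\ge 6N^{3/4}$ we show that the leading term is optimal up to logarithmic factors, even if all the operators are orthogonal projections.

## 1. Introduction

This paper asks how many times each operator has to be evaluated in order to solve a split common fixed point problem with many operators. The problem was posed by Censor and Segal [13] as a common generalization of the convex feasibility problem and of the split feasibility problem of Censor and Elfving [12].

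**Problem 1.1 (The split common fixed point problem).** *Let $U_i:\mathbb R^N\to\mathbb R^N$, $i=1,\dots,p$, and $T_j:\mathbb R^M\to\mathbb R^M$, $j=1,\dots,r$, be directed operators with fixed point sets $C_i$ and $Q_j$, and let $A$ be a known $M\times N$ matrix of rank $d\ge1$. The* split common fixed point problem (SCFPP) *asks for a point of*

$$\Gamma:=\{x\in\mathbb R^N\mid x\in C_i\text{ for all }i,\ Ax\in Q_j\text{ for all }j\}.$$

Directed operators form the class $\mathfrak T$ of Bauschke and Combettes [5], which contains the orthogonal projections and the subgradient projectors. Extending Byrne's CQ-algorithm [10], Censor and Segal proved the convergence of the parallel iteration

$$x^{k+1}=x^k+\gamma\Big(\sum_{i=1}^p\alpha_i\big(U_i(x^k)-x^k\big)+\sum_{j=1}^r\beta_jA^t\big(T_j(Ax^k)-Ax^k\big)\Big)\tag{1}$$

for consistent problems, under a closedness assumption. Call the evaluation of all the operators of a family at one point a *sweep*. Each step of (1) makes one sweep of each family. When the number $m:=p+r$ of operators is very large, sweeps are the dominant cost, and it is natural to ask how few are needed. We study this question under the following condition, where $B(x,\rho)$ denotes a closed Euclidean ball.

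**Condition 1.2.** *Numbers $R\ge\rho>0$ are known such that $B(x^*,\rho)\subseteq\Gamma\cap B(0,R)$ for some unknown $x^*$. We write*

$$L:=\ln(128NR/\rho).\tag{2}$$

A directed operator is a separation oracle for its fixed point set. Cutting plane methods, such as those of Vaidya [22] and of Bertsimas and Vempala [6], therefore solve the problem with $O(NL)$ sweeps. Clarkson's constraint sampling [14], extended to convex programs by Adler and Shamir [2], uses $O(N)$ sweeps together with the solution of small subproblems. As far as we know, these are the best previous bounds for general convex sets whose dependence on $R/\rho$ is logarithmic.

Interior point methods need only about $\sqrt N$ steps, see Nesterov and Nemirovskii [19], but a step requires a barrier for the whole intersection, and the known ways of computing one from the operators take polynomially many sweeps. The method of Lee and Sidford [16] avoids this for explicitly given linear inequalities.

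A different line of work concerns dimension-free bounds. Carmon, Jambulapati, Jin and Sidford [11], see also [3], showed that the maximum of many convex $1$-Lipschitz functions can be minimized to accuracy $\varepsilon$ with about $(R/\varepsilon)^{2/3}$ sweeps, and that this is optimal in sufficiently high dimension.

We prove that the dimension enters only through its square root. Under Condition 1.2, for arbitrary directed operators, a randomized algorithm returns a point of $\Gamma$ after an expected number of at most

$$c\,\big(p\sqrt N+r\sqrt d\,\big)L\ln(mNL)+(NL\ln m)^c\tag{3}$$

evaluations, where $c$ is an absolute constant (Theorem 3.7). Conversely, if $p,r\ge2$ and $R/\rho\ge6N^{3/4}$, then every randomized algorithm that succeeds with probability $2/3$ needs

$$\Omega\Big(\big(p\sqrt N+r\sqrt d\,\big)\big/\sqrt{\ln(mN)}\Big)\tag{4}$$

evaluations in the worst case, even for orthogonal projections (Corollary 4.3). Once $m$ exceeds a fixed power of $NL$, the two bounds differ by logarithmic factors only. In that range an arbitrary directed operator, however short its steps, is essentially as useful as an exact projection. The second term of (3) has a large degree, so our result is about complexity and is not a practical substitute for (1).

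Several ingredients are borrowed. Sampling the constraints is Clarkson's idea. The exponential measures that we use are those of Kalai and Vempala [15] and of the entropic barrier of Bubeck and Eldan [8], see also [1]. Following a barrier while treating a nonsmooth term by proximal steps appears in Tran-Dinh, Kyrillidis and Cevher [21]. What we add is that a few accepted random points certify an entire step for a set about which nothing else is known, together with a potential argument that allows the active sets to change at every step. The lower bound combines a chain of constraints in the manner of [11] and [23] with a convex body that plays the role of the "wall" of Bubeck, Jiang, Lee, Li and Sidford [9].

Section 2 collects the facts that we need about directed operators and log-concave measures. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 treats problems without interior points and the minimization of a maximum of convex functions.

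## 2. Directed operators and log-concave measures

We count only evaluations of the operators $U_i$ and $T_j$, in exact arithmetic. Operators and algorithms are assumed to be Borel measurable. Throughout Sections 2 and 3 we assume Condition 1.2.

**Definition 2.1.** An operator $T:\mathbb R^n\to\mathbb R^n$ is *directed* if $\langle T(x)-x,T(x)-q\rangle\le0$ for all $x\in\mathbb R^n$ and all $q\in\operatorname{Fix}T$.

The fixed point set of such an operator is closed and convex [5]. A *separation query* for a closed convex set $C$ at a point $u$ either confirms that $u\in C$ or returns a vector $g$ with $\langle g,q-u\rangle<0$ for all $q\in C$.

We first put the two families on the same footing. Let $V$ be a $d\times N$ matrix whose rows form an orthonormal basis of the row space of $A$, so that $A=AV^tV$. Put

$$n_1:=N,\quad n_2:=d,\quad m_1:=p,\quad m_2:=r,\quad V_1:=I,\quad V_2:=V.$$

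Let $\mathcal C_1$ be the indexed family of the sets $C_i$, and let $\mathcal C_2$ be the indexed family of the sets $\{u\in\mathbb R^d\mid AV^tu\in Q_j\}$. Then $x\in\Gamma$ if and only if $V_bx\in C$ for all $C\in\mathcal C_b$ and $b=1,2$.

Set $\sigma:=\rho/(2\sqrt N)$ and $\omega:=\rho/(32N)$. With $e_l$ denoting the coordinate vectors, define for $C\in\mathcal C_b$ the closed convex sets

$$C^-:=\{u\mid u\pm\tfrac\rho2e_l\in C,\ l=1,\dots,n_b\},\qquad C^\circ:=\{u\mid B(u,\omega)\subseteq C\}.\tag{5}$$

**Lemma 2.2.** *Let $C\in\mathcal C_b$.*

(i) *One evaluation answers a separation query for $C$, and $2n_b$ evaluations answer one for $C^-$.*

(ii) *$B(V_bx^*,\rho/2)\subseteq C^-$ and $C^-+B(0,\sigma)\subseteq C$. In particular, $C^-\subseteq C^\circ$.*

**Proof.** (i) If $T$ is directed and $g:=y-T(y)\ne0$, then $\langle g,q-y\rangle\le-\|g\|^2<0$ for all $q\in\operatorname{Fix}T$. This settles $b=1$. For $b=2$ take $y=AV^tu$ and return $VA^tg$. A vector that separates one of the points $u\pm\frac\rho2e_l$ from $C$ separates $u$ from $C^-$.

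(ii) We have $B(V_bx^*,\rho)=V_bB(x^*,\rho)\subseteq C$. The convex hull of the points $\pm\frac\rho2e_l$ contains $B(0,\sigma)$, and $\sigma\ge\omega$. $\square$

For a positive definite matrix $S$ we write $|u|_S:=\langle S^{-1}u,u\rangle^{1/2}$. We recall that linear marginals of log-concave distributions, and convolutions of such distributions, are log-concave. In the next lemma the bound on the third moment is from [8], and the other statements are from [18, Section 5].

**Lemma 2.3.** *Let $\xi$ be a real log-concave random variable with mean $0$ and variance $1$. Then $\Pr(\xi\ge0)\ge1/e$, the density of $\xi$ is at most $1$, $|\mathbb E\xi^3|\le2$, and $\mathbb E\xi^4$ is bounded by an absolute constant.*

The following consequence will let us ignore most of the operators during a step.

**Lemma 2.4.** *Let $Y$ be a log-concave random vector with mean $a$ and positive definite covariance $S$. If $C$ is closed and convex and $\Pr(Y\notin C)<1/10$, then $C$ contains every $u$ with $|u-a|_S\le1/4$.*

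**Proof.** Suppose that such a point $u$ is not in $C$. Then some half-space $\{y\mid\langle g,y\rangle\ge\langle g,u\rangle\}$ is disjoint from $C$, and we may normalize $\langle Sg,g\rangle=1$. Since $\langle g,u-a\rangle\le1/4$, Lemma 2.3 applied to $\xi=\langle g,Y-a\rangle$ gives $\Pr(Y\notin C)\ge1/e-1/4>1/10$, a contradiction. $\square$

Given a convex body $G\subset\mathbb R^n$ and $\theta\in\mathbb R^n$, let $\mu_{G,\theta}$ be the probability measure on $G$ with density proportional to $e^{\langle\theta,u\rangle}$. Denote its mean by $a(\theta)$ and its covariance by $\Sigma(\theta)$. The next lemma is known, see [8] and [15]; we include the short proof.

**Lemma 2.5.** (i) *$\langle\theta,u-a(\theta)\rangle\le n$ for all $u\in G$.*

(ii) *If $s:=\langle\Sigma(\theta)\Delta,\Delta\rangle^{1/2}<1$, then*

$$(1-s)^2\Sigma(\theta)\preceq\Sigma(\theta+\Delta)\preceq(1-s)^{-2}\Sigma(\theta),\tag{6}$$

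$$|a(\theta+\Delta)-a(\theta)-\Sigma(\theta)\Delta|_{\Sigma(\theta)}\le s^2/(1-s).\tag{7}$$

**Proof.** (i) For $0<t<1$, the $\mu_{G,\theta}$-measure of $(1-t)G+tu$ equals $(1-t)^n\,\mathbb Ee^{t\langle\theta,u-X\rangle}$, where $X\sim\mu_{G,\theta}$. By Jensen's inequality, $(1-t)^ne^{t\langle\theta,u-a(\theta)\rangle}\le1$. Take logarithms, divide by $t$ and let $t\to0$.

(ii) The function $\theta\mapsto\ln\int_Ge^{\langle\theta,u\rangle}du$ has gradient $a$ and Hessian $\Sigma$, and its third directional derivatives are third central moments. By Lemma 2.3 it is self-concordant, so (6) is [19, Theorem 2.1.1]. By (6), the left side of (7) is at most $s\int_0^1((1-ts)^{-2}-1)\,dt=s^2/(1-s)$. $\square$

Finally, we recall two standard algorithmic tools.

**Lemma 2.6.** *Let $G\subseteq B(0,R)\subset\mathbb R^n$ be a closed convex set that contains a ball of radius $\rho/2$ and is accessible by separation queries. Let $0<\gamma<1$.*

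(i) *If $f$ is a known convex function with $|f|\le H$ on $G$, where $H\ge1$, then $O(n^2\ln(4RH/(\rho\gamma)))$ queries yield a point $z\in G$ with $f(z)\le\min_Gf+\gamma$.*

(ii) *For any $\theta$, one can draw a point whose distribution is within $\gamma$ of $\mu_{G,\theta}$ in total variation, using a number of queries polynomial in $n$, $\ln(2R/\rho)$, $\ln(2+R\|\theta\|)$ and $1/\gamma$.*

Part (i) is the ellipsoid method, see [7, Theorem 2.4]. Part (ii) is polynomial-time rounding and sampling of log-concave densities [15], [17]. Those algorithms start from a known ball inside $G$. Such a ball, of radius $\rho/(4\sqrt n)$, is found by applying (i) to $\{u\mid u\pm\frac\rho4e_l\in G\text{ for all }l\}$.

## 3. An algorithm with few sweeps

Following Pierra [20] and [13], we work in a product space, here $\mathbb R^N\times\mathbb R^d$, and print its objects in boldface. Put $w_b:=N/n_b\ge1$. For a block diagonal positive definite matrix $\mathbf S=\operatorname{diag}(S_1,S_2)$ define

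$$[\mathbf u,\mathbf v]:=\sum_{b=1}^2w_b\langle u_b,v_b\rangle,\qquad\langle\mathbf u,\mathbf v\rangle_{\mathbf S}:=[\mathbf S^{-1}\mathbf u,\mathbf v],\qquad\|\mathbf u\|_{\mathbf S}^2:=\sum_{b=1}^2w_b|u_b|_{S_b}^2.$$

The weights slow down the second component, so that the family $\mathcal C_2$ can be swept less often. We fix

$$\delta:=\tfrac1{100},\quad K:=\lceil700\sqrt N\,L\rceil,\quad\ell:=\lceil10\ln(20mK)\rceil,\quad h_b:=\lfloor\sqrt{w_b}\rfloor.$$

**Definition 3.1.** Let $\mathbf P$ be compact and convex, and let $\mathbf z'$ be its nearest point to $\mathbf g$ in the norm $\|\cdot\|_{\mathbf S}$. A point $\mathbf z\in\mathbf P$ is an *approximate $\mathbf S$-projection* of $\mathbf g$ onto $\mathbf P$ if

$$\|\mathbf z-\mathbf z'\|_{\mathbf S}\le\delta/8\quad\text{and}\quad\langle\mathbf z-\mathbf g,\mathbf z-\mathbf u\rangle_{\mathbf S}\le1\ \text{ for all }\mathbf u\in\mathbf P.\tag{8}$$

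The algorithm keeps its iterate close to the mean of an exponential measure on the intersection of a random sample of the sets. A set that accepts several test points drawn from this measure can be ignored during a short step. The other sets are few, and the step is directed toward a point that lies in all of them. The sample sizes $\nu$ and $\nu'$ are chosen in the proof of Theorem 3.7.

**Algorithm 3.2.**

**Initialization:** For $b=1,2$ draw $\nu$ members of $\mathcal C_b$ independently and uniformly. Let $G_b$ be the intersection of $B(0,R)\subset\mathbb R^{n_b}$ with the corresponding sets $C^-$. Let $\boldsymbol\theta^0=0$.

**Iterative step:** For $k\ge0$ write $\mu_b^k:=\mu_{G_b,\theta_b^k}$ and do the following.

1. *Estimation.* For $b=1,2$ let $\hat a_b^k$ and $S_b^k$ be the empirical mean and covariance of $\nu'$ independent samples from $\mu_b^k$. If $k=0$, set $\mathbf x^0:=\hat{\mathbf a}^0$.

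2. *Sweeps.* For each $b$ such that $h_b$ divides $k$, draw $\ell$ independent *test points* $Y=X+\zeta$, where $X\sim\mu_b^k$ and $\zeta$ is independent of $X$ and uniform in $B(0,\sigma)$. Query every member of $\mathcal C_b$ at every test point, and let $\mathcal W_b$ consist of the members that fail to contain at least one of them. If $h_b$ does not divide $k$, leave $\mathcal W_b$ unchanged.

3. *Projections.* Put $\mathbf g^k:=\mathbf x^k-\mathbf S^k\boldsymbol\theta^k$, $\mathbf e^k:=\hat{\mathbf a}^k-\mathbf x^k$ and
$$\mathbf P^k:=\{(u,Vu)\mid\|u\|\le R,\ V_bu\in C^-\text{ for all }C\in\mathcal W_b,\ b=1,2\}.$$
Compute an approximate $\mathbf S^k$-projection $\tilde{\mathbf z}^k$ of $\mathbf g^k$ onto $\mathbf P^k$, and set
$$\tau_k:=\min\big\{1/2,\ \delta/\|\tilde{\mathbf z}^k-\mathbf x^k\|_{\mathbf S^k}\big\},$$
with $\delta/0=\infty$. Then compute an approximate $\mathbf S^k$-projection $\mathbf z^k$ of $\mathbf g^k+\mathbf e^k/\tau_k$ onto $\mathbf P^k$.

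4. *Update.* Let
$$\mathbf x^{k+1}:=(1-\tau_k)\mathbf x^k+\tau_k\mathbf z^k,\qquad\boldsymbol\theta^{k+1}:=\boldsymbol\theta^k+(\mathbf S^k)^{-1}(\mathbf x^{k+1}-\hat{\mathbf a}^k).\tag{9}$$
If $\tau_0+\dots+\tau_k\ge L$, stop and return $x_1^{k+1}$.

By Lemma 2.2, $G_b$ contains $B(V_bx^*,\rho/2)$, and every $\mathbf P^k$ contains $\mathbf x^*:=(x^*,Vx^*)$. Let $a_b^k$ and $\Sigma_b^k$ be the true mean and covariance of $\mu_b^k$. We call iteration $k$ *accurate* if

$$\|\hat{\mathbf a}^k-\mathbf a^k\|_{\boldsymbol\Sigma^k}\le\delta^2,\qquad(1-\delta)\boldsymbol\Sigma^k\preceq\mathbf S^k\preceq(1+\delta)\boldsymbol\Sigma^k,\tag{10}$$

and if, whenever $\mathcal W_b$ is renewed in this iteration, it includes every $C\in\mathcal C_b$ with $\Pr(Y\notin C)\ge1/10$. The next four lemmas are deterministic statements about accurate iterations. The first shows that the iterate stays close to the mean.

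**Lemma 3.3.** *Suppose that iterations $0,\dots,k$ are accurate. Then*

$$\|\mathbf x^j-\mathbf a^j\|_{\boldsymbol\Sigma^j}\le\delta/10,\qquad j=0,\dots,k+1.\tag{11}$$

*Moreover, with $\Delta\mathbf x:=\mathbf x^{k+1}-\mathbf x^k$ and $\Delta\boldsymbol\theta:=\boldsymbol\theta^{k+1}-\boldsymbol\theta^k$,*

$$\|\mathbf e^k\|_{\mathbf S^k}\le\delta/8,\qquad\|\Delta\mathbf x\|_{\boldsymbol\Sigma^k}\le1.3\,\delta,\qquad[\boldsymbol\Sigma^k\Delta\boldsymbol\theta,\Delta\boldsymbol\theta]^{1/2}\le1.4\,\delta,\tag{12}$$

*and $\|\Delta\mathbf x\|_{\mathbf S^k}\ge3\delta/4$ if $\tau_k<1/2$.*

**Proof.** For $j=0$, (11) follows from (10). We assume (11) for $j=k$ and derive the remaining statements, dropping the index $k$. By (10),

$$\|\mathbf e\|_{\mathbf S}\le(1-\delta)^{-1/2}(\delta/10+\delta^2)\le\delta/8.$$

Exact projections are nonexpansive, so (8) gives

$$\tau\|\mathbf z-\tilde{\mathbf z}\|_{\mathbf S}\le\|\mathbf e\|_{\mathbf S}+\tau\delta/4\le\delta/4.$$

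Also $\tau\|\tilde{\mathbf z}-\mathbf x\|_{\mathbf S}\le\delta$, with equality if $\tau<1/2$. Hence $\|\Delta\mathbf x\|_{\mathbf S}\le5\delta/4$, and $\|\Delta\mathbf x\|_{\mathbf S}\ge3\delta/4$ if $\tau<1/2$. The second bound in (12) now follows from (10). Since $\mathbf S\Delta\boldsymbol\theta=\Delta\mathbf x-\mathbf e$,

$$s:=[\boldsymbol\Sigma\Delta\boldsymbol\theta,\Delta\boldsymbol\theta]^{1/2}\le(1-\delta)^{-1/2}\|\Delta\mathbf x-\mathbf e\|_{\mathbf S}\le(1-\delta)^{-1/2}\cdot\tfrac{11}8\delta\le1.4\,\delta.$$

By (9) we have $\mathbf x^{k+1}=\hat{\mathbf a}+\mathbf S\Delta\boldsymbol\theta$, and therefore

$$\mathbf a^{k+1}-\mathbf x^{k+1}=(\mathbf a^{k+1}-\mathbf a-\boldsymbol\Sigma\Delta\boldsymbol\theta)+(\boldsymbol\Sigma-\mathbf S)\Delta\boldsymbol\theta+(\mathbf a-\hat{\mathbf a}).$$

Let $s_b:=\langle\Sigma_b\Delta\theta_b,\Delta\theta_b\rangle^{1/2}$, so that $\sum_bw_bs_b^2=s^2$ and $s_b\le s$. Applying (7) in each block and using (10), we bound the $\boldsymbol\Sigma$-norms of the three terms by $s^2/(1-s)\le2\delta^2$, by $\delta s\le1.4\,\delta^2$ and by $\delta^2$. By (6), passing to the $\boldsymbol\Sigma^{k+1}$-norm costs a factor of at most $1/(1-s)$. Thus $\|\mathbf x^{k+1}-\mathbf a^{k+1}\|_{\boldsymbol\Sigma^{k+1}}\le5\delta^2\le\delta/10$. $\square$

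The square root comes from the next lemma. Its proof uses only the fact that $\mathbf x^*\in\mathbf P^k$, and no relation between different sets $\mathbf P^k$.

**Lemma 3.4.** *If the algorithm performs $k$ iterations and all of them are accurate, then $k<K$.*

**Proof.** Define $\Psi_j:=[\boldsymbol\theta^j,\mathbf x^j-\mathbf x^*]$, so that $\Psi_0=0$. By (11) and Lemma 2.4, applied to $\mu_b^j$ and $G_b$, the point $2a_b^j-x_b^j$ lies in $G_b$. So does $x_b^*=V_bx^*$. Two applications of Lemma 2.5(i) give

$$\langle\theta_b^j,x_b^*-x_b^j\rangle=\langle\theta_b^j,x_b^*-a_b^j\rangle+\langle\theta_b^j,(2a_b^j-x_b^j)-a_b^j\rangle\le2n_b.$$

Since $w_bn_b=N$, we obtain

$$\Psi_j\ge-4N,\qquad j=0,\dots,k.\tag{13}$$

Fix $j<k$ and drop this index from the quantities of the algorithm. Put

$$\mathbf v:=\mathbf S^{-1}(\mathbf z-\mathbf g-\mathbf e/\tau).$$

Then (9) reads $\boldsymbol\theta^{j+1}=(1-\tau)\boldsymbol\theta+\tau\mathbf v$, and (8) gives $[\mathbf v,\mathbf z-\mathbf x^*]\le1$. By bilinearity,

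$$\Psi_{j+1}=(1-\tau)\Psi_j+\tau[\mathbf v,\mathbf z-\mathbf x^*]-E,$$

where

$$E:=\tau(1-\tau)[\mathbf v-\boldsymbol\theta,\mathbf z-\mathbf x]=\frac{1-\tau}\tau\langle\Delta\mathbf x-\mathbf e,\Delta\mathbf x\rangle_{\mathbf S}.$$

If $\tau<1/2$, Lemma 3.3 gives $E\ge\frac1{2\tau}\cdot\frac{5\delta}8\cdot\frac{3\delta}4\ge\frac{\delta^2}{5\tau}$. If $\tau=1/2$, then $E\ge-\|\mathbf e\|_{\mathbf S}^2/4$. In both cases $E\ge\delta^2/(5\tau)-\tau$. Together with (13) this yields

$$\Psi_{j+1}\le\Psi_j+(4N+2)\tau_j-\frac{\delta^2}{5\tau_j}.\tag{14}$$

Let $t:=\sum_{j<k}\tau_j$. The stopping rule gives $t\le L+1/2$. Summing (14) and using (13), we find $\sum_{j<k}1/\tau_j\le5\delta^{-2}N(4+6t)$. By the Cauchy–Schwarz inequality and $L\ge\ln128$,

$$k^2\le t\sum_{j<k}\frac1{\tau_j}\le5\delta^{-2}N(L+\tfrac12)(6L+7)\le45\,\delta^{-2}NL^2<K^2.\qquad\square$$

**Lemma 3.5.** *If the algorithm stops and all its iterations are accurate, then it returns a point of $\Gamma$.*

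**Proof.** Let $\lambda_k:=\prod_{j<k}(1-\tau_j)$ and fix $C\in\mathcal C_b$. We claim that

$$\operatorname{dist}(x_b^k,C^\circ)\le2R\lambda_k.\tag{15}$$

This holds for $k=0$, because $x_b^0$ and the point $x_b^*\in C^\circ$ both lie in $B(0,R)$. If $C\in\mathcal W_b$ in iteration $k$, then $z_b^k\in C^-\subseteq C^\circ$, and (15) passes to $k+1$ by convexity of the distance function.

Suppose that $C\notin\mathcal W_b$ in iteration $k$. We show that then $x_b^{k+1}\in C^\circ$. Let $j\le k$ be the iteration in which $\mathcal W_b$ was last renewed, so that $k+1-j\le h_b\le\sqrt{w_b}$. By (12) and (6), each iteration changes the norm $|\cdot|_{\Sigma_b}$ by a factor of at most $(1-1.4\,\delta/\sqrt{w_b})^{-1}$. Over $h_b$ iterations the total factor is at most $(1-1.4\,\delta)^{-1}$. Using (11) and (12) we obtain

$$|x_b^{k+1}-a_b^j|_{\Sigma_b^j}\le\frac\delta{10}+\frac{h_b}{1-1.4\,\delta}\cdot\frac{1.3\,\delta}{\sqrt{w_b}}\le\frac18.$$

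A test point $Y$ of iteration $j$ is log-concave, with mean $a_b^j$ and covariance $S:=\Sigma_b^j+\sigma^2I/(n_b+2)$. For $\|u\|\le\omega$ we have $|u|_S\le\omega\sqrt{N+2}/\sigma\le1/8$, and hence $|x_b^{k+1}+u-a_b^j|_S\le1/4$. Since iteration $j$ is accurate, $\Pr(Y\notin C)<1/10$. Lemma 2.4 now gives $B(x_b^{k+1},\omega)\subseteq C$. This proves (15).

Since $z_2^k=Vz_1^k$ for all $k$, we also have

$$\|x_2^k-Vx_1^k\|=\lambda_k\|x_2^0-Vx_1^0\|\le2R\lambda_k.$$

At termination $\lambda_k\le e^{-L}=\omega/(4R)$. Hence the returned point $x$ satisfies $\operatorname{dist}(V_bx,C^\circ)\le\omega$, and so $V_bx\in C$, for all $C\in\mathcal C_b$ and $b=1,2$. $\square$

Next we bound the cost of the auxiliary computations.

**Lemma 3.6.** *Let $k<K$. If iterations $0,\dots,k-1$ are accurate, then $R\|\theta_b^k\|\le e^{O(NL)}$. If iteration $k$ is accurate as well, then its Step 3 can be carried out with at most $D=O(N^4L)$ evaluations for each member of $\mathcal W_1$ and $\mathcal W_2$.*

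**Proof.** Rescale so that $R=1$. The body $G_b$ contains a ball of radius $\rho/2$, whose $\mu_b^0$-measure is at least $(\rho/2)^N$. Conditioning on this ball gives

$$\Sigma_b^0\succeq\frac{(\rho/2)^{N+2}}{N+2}\,I.$$

By (6) and (12), $\Sigma_b^j\succeq(1-1.4\,\delta)^{2j}\Sigma_b^0$. Thus $e^{-O(NL)}I\preceq\Sigma_b^j\preceq I$ for $j\le k$, and the bound on $\theta_b^k$ follows by summing the increments in (12).

By (10), the norm $\|\cdot\|_{\mathbf S^k}$ is within a factor $e^{O(NL)}$ of the Euclidean norm. Both components of $\mathbf x^k$ and of every point of $\mathbf P^k$ lie in the unit ball. Consequently the diameter of $\mathbf P^k$, the number $1/\tau_k$, and the norms of the two points to be projected are all at most $e^{O(NL)}$.

In the notation of Definition 3.1, and with all norms taken with respect to $\mathbf S^k$, any $\mathbf z,\mathbf u\in\mathbf P^k$ satisfy

$$\langle\mathbf z-\mathbf g,\mathbf z-\mathbf u\rangle_{\mathbf S^k}\le\|\mathbf z-\mathbf z'\|\big(\operatorname{diam}\mathbf P^k+\|\mathbf z'-\mathbf g\|\big),\qquad\|\mathbf z-\mathbf z'\|^2\le\|\mathbf z-\mathbf g\|^2-\|\mathbf z'-\mathbf g\|^2.$$

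It therefore suffices to minimize $\|\cdot-\mathbf g\|^2$ over $\mathbf P^k$ to accuracy $e^{-O(NL)}$. The set $\mathbf P^k$ is parametrized by a convex subset of the unit ball of $\mathbb R^N$ that contains $B(x^*,\rho/2)$. By Lemma 2.6(i), $O(N^3L)$ separation queries for this subset suffice. By Lemma 2.2, each costs at most $2N$ evaluations per member of $\mathcal W_b$. $\square$

Now we present the main result.

**Theorem 3.7.** *There is a randomized algorithm which, for every instance of Problem 1.1 that satisfies Condition 1.2, stops almost surely and returns a point of $\Gamma$. Its expected number of operator evaluations is at most*

$$c\,\big(p\sqrt N+r\sqrt d\,\big)L\ln(mNL)+(NL\ln m)^c,$$

*where $c$ is an absolute constant.*

**Proof.** Run Algorithm 3.2 for at most $K$ iterations, at first with exact samples from the measures $\mu_b^k$. We bound the probabilities of three unfavorable events.

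*Inaccurate estimates.* Conditionally on the past, $\mathbb E\|\hat{\mathbf a}^k-\mathbf a^k\|_{\boldsymbol\Sigma^k}^2=2N/\nu'$. Choose affine coordinates in which $\mu_b^k$ has mean $0$ and covariance $I$. By the fourth moment bound of Lemma 2.3, the expected squared Frobenius distance from the empirical second moment matrix to $I$ is $O(N^2/\nu')$. By Markov's inequality, a suitable $\nu'=O(N^2K)$ ensures that (10) holds in all iterations, except with probability $1/20$.

*Missed sets.* A set with $\Pr(Y\notin C)\ge1/10$ contains all $\ell$ test points with probability at most $e^{-\ell/10}$. The probability that this ever happens is at most $mKe^{-\ell/10}\le1/20$.

*Large working families.* Put $\eta:=1/(DK)$ and

$$\nu:=\big\lceil\eta^{-1}\big(N\ln(2R/\sigma)+\ln(40K\ell)\big)\big\rceil.$$

Call a point of $\mathbb R^{n_b}$ *bad* if it lies outside more than $\eta m_b$ members of $\mathcal C_b$. Let $Z_b$ be the set of bad points of $B(0,2R)$ that lie in all the $\nu$ sets drawn in the initialization. By Fubini's theorem,

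$$\mathbb E\operatorname{vol}Z_b\le e^{-\eta\nu}\operatorname{vol}B(0,2R).$$

By Lemma 2.2(ii), every test point lies in $B(0,2R)$ and in all the drawn sets, so it is bad only if it lies in $Z_b$. Whatever the past, its conditional density is at most $1/\operatorname{vol}B(0,\sigma)$. Hence the probability that some test point is bad is at most

$$2K\ell\,e^{-\eta\nu}(2R/\sigma)^N\le1/20.$$

If no test point is bad, then $|\mathcal W_b|\le\ell\eta m_b$ throughout the run.

Suppose that none of the three events occurs. By Lemmas 3.4 and 3.5, the run stops in fewer than $K$ iterations with a point of $\Gamma$. Since $h_b\ge\sqrt{w_b}/2$, the sweeps cost at most

$$\sum_{b=1}^2m_b\,\ell\,\lceil K/h_b\rceil=O\big((p\sqrt N+r\sqrt d)L\ln(mNL)\big)$$

evaluations. The projections cost at most $KD\ell\eta m=\ell m$ evaluations.

The run uses at most $2K(\nu'+\ell)$ samples. Draw each of them by Lemma 2.6(ii) with $\gamma:=1/(40K(\nu'+\ell))$. The resulting run can be coupled with the exact one so that they coincide, except with probability $1/20$. A separation query for $G_b$ costs at most $2N\nu$ evaluations. By Lemma 3.6, the total cost of sampling is then polynomial in $N$, $L$ and $\ln m$.

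Thus, with probability at least $4/5$, a run returns a point of $\Gamma$ within a budget of the form (3). Abandon a run if one of its steps is undefined or if it exceeds this budget or $K$ iterations. Verify its output with $m$ further evaluations, and repeat independently until an output is verified. The expected number of runs is at most $5/4$. $\square$

## 4. A lower bound

We now construct hard instances, consisting of $s\ge2$ sets in $\mathbb R^n$. They contain a chain of half-spaces that have to be discovered one after another, each hidden in a randomly chosen set. All the sets are also intersected with a common convex body, which keeps the projections away from the later links of the chain.

Let $v_1,\dots,v_J\in\mathbb R^n$ be orthonormal and let $\pi:\{1,\dots,J\}\to\{1,\dots,s\}$. For $0\le j\le J$ define

$$c_j:=5J(v_1+\dots+v_j),\qquad\rho_j:=1+\tfrac53(J-j),\qquad F_j:=\operatorname{conv}\bigcup_{t=0}^jB(c_t,\rho_t).\tag{16}$$

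The links of the chain are

$$H_1:=\{x\mid\langle v_1,x\rangle\ge4J\},\qquad H_t:=\{x\mid\langle v_t-v_{t-1},x\rangle\ge-2\},\quad t=2,\dots,J.\tag{17}$$

For $i=1,\dots,s$ put

$$C_i^j:=F_j\cap\bigcap_{t\le j,\ \pi(t)=i}H_t,\qquad C_i:=C_i^J.$$

Every $C_i$ contains $B(c_J,1)$, and this ball lies in $B(0,6J^{3/2})$.

For a given $j$, let $x^\perp$ be the component of $x$ orthogonal to $E_j:=\operatorname{span}(v_1,\dots,v_j)$. We call $x$ *$j$-generic* if

$$|\langle v_t,x\rangle|\le\frac{\|x^\perp\|}{3J}\quad\text{for all }t>j.\tag{18}$$

The orthogonal projection onto $C$ is denoted by $P_C$.

**Lemma 4.1.** *Let $j<J$ and let $x$ be $j$-generic.*

(i) *If $i\ne\pi(j+1)$, then $P_{C_i}(x)=P_{C_i^j}(x)$.*

(ii) *$\operatorname{dist}(x,C_i)>1$ for some $i$.*

**Proof.** (i) Let $y:=P_{C_i^j}(x)$. The set $C_i^j$ is invariant under all orthogonal maps that fix $E_j$ pointwise. Hence $y^\perp$ is a multiple of $x^\perp$, and both $y$ and $x-y$ are $j$-generic. Since $y\in F_j$, we have $\|y^\perp\|\le\rho_0\le3J$, and so

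$$|\langle v_t,y\rangle|\le1\quad\text{for all }t>j.\tag{19}$$

It follows that $y\in H_t$ for all $t\ge j+2$. As $\pi(j+1)\ne i$, we conclude that $y\in C_i$.

The point $c_j$ is interior to $F_j$ and to each $H_t$ with $t\le j$. By the sum rule for normal cones, $x-y=g+g'$. Here $g$ is an outer normal to $F_j$ at $y$, and $g'$ is a sum of outer normals at $y$ to the half-spaces $H_t$ with $t\le j$ and $\pi(t)=i$. Since $g'\in E_j$, the vector $g$ is $j$-generic. Therefore, for $t>j$,

$$\langle g,c_t\rangle+\rho_t\|g\|\le\langle g,c_j\rangle+\tfrac53(t-j)\|g\|+\rho_t\|g\|=\langle g,c_j\rangle+\rho_j\|g\|\le\langle g,y\rangle.$$

Thus $g$ is an outer normal at $y$ to $F_J$ as well. Hence $x-y$ is an outer normal to $C_i$ at $y$, which means that $y=P_{C_i}(x)$.

(ii) Suppose that $x$ is within distance $1$ of every $C_i$, and hence of $F_J$ and of every $H_t$. The argument above, without half-spaces, shows that $P_{F_J}(x)$ satisfies (19). So $\langle v_J,x\rangle\le2$. On the other hand, (17) gives

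$$\langle v_J,x\rangle\ge4J-1-(J-1)(2+\sqrt2)\ge3,$$

a contradiction. $\square$

**Theorem 4.2.** *Let $s\ge2$, $J\ge8$ and $n\ge108J^2\ln(sn)$. Consider a randomized algorithm that accesses $s$ closed convex sets in $\mathbb R^n$ through at most $sJ/16$ orthogonal projections. There are sets, whose intersection contains a unit ball inside $B(0,6J^{3/2})$, for which the output of the algorithm is at distance greater than $1$ from one of the sets with probability at least $1/2$.*

**Proof.** Choose the frame $v_1,\dots,v_J$ uniformly at random and, independently, choose $\pi(1),\dots,\pi(J)$ independently and uniformly. By averaging, it suffices to show that every deterministic algorithm fails on this random instance with probability at least $1/2$.

We simulate the algorithm with a counter $j$, called the *stage*, which starts at $0$. When the algorithm requests $P_{C_i}(x)$, we increase $j$ by one for as long as $j<J$ and $\pi(j+1)=i$. If $j$ reaches $J$, the simulation ends. Otherwise we answer $P_{C_i^j}(x)$.

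First we bound the probability of reaching $J$. Call a stage *short* if it is completed after fewer than $s/4$ answers. Given the frame and $\pi(1),\dots,\pi(j)$, the indices requested while stage $j$ lasts, starting with any pending request, follow a fixed sequence that does not depend on $\pi(j+1)$. The stage is short only if $\pi(j+1)$ is among the first $\lceil s/4\rceil$ of them. This has conditional probability at most $1/2$.

To reach $J$ with at most $sJ/16$ answers, at least $3J/4$ stages must be short. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-J/8}\le1/e$.

Next consider the $k$-th request, or the output. The event that it is answered, or produced, at stage $j<J$ is determined by $\pi$ and $v_1,\dots,v_j$, and on this event so is the point $x$ in question. Given these data, each $v_t$ with $t>j$ is uniform on the unit sphere of $E_j^\perp$, a space of dimension at least $n/2$. For $v$ uniform on the unit sphere of $\mathbb R^{n'}$ and a unit vector $u$, one has $\Pr(|\langle v,u\rangle|>\kappa)\le2e^{-n'\kappa^2/2}$, see [4, Lemma 2.2]. So the inequality in (18) fails for a given $t$ with probability at most

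$$2e^{-n/(36J^2)}\le2(sn)^{-3}.$$

There are at most $(sJ/16+1)J\le sn$ pairs consisting of a point and an index $t$.

Hence, with probability at least $1-1/e-2(sn)^{-2}>1/2$, the simulation does not reach $J$ and every point is generic for the stage at which it is answered or output. On this event, Lemma 4.1(i) shows by induction that the simulation coincides with the true run, and Lemma 4.1(ii) shows that the algorithm fails. $\square$

**Corollary 4.3.** *Let $p,r\ge2$, $1\le d\le\min\{M,N\}$ and $R/\rho\ge6N^{3/4}$. Suppose that a randomized algorithm solves, with probability at least $2/3$, every instance of Problem 1.1 with these parameters that satisfies Condition 1.2 and whose operators are orthogonal projections. Then its worst-case number of evaluations is at least*

$$c'\,\big(p\sqrt N+r\sqrt d\,\big)\big/\sqrt{\ln(mN)},$$

*where $c'>0$ is an absolute constant.*

**Proof.** Rescale so that $\rho=1$, and let $A$ map $x$ to $(x_1,\dots,x_d,0,\dots,0)$. Any $p$ sets in $\mathbb R^N$ give an instance with $T_j=I$. Any $r$ sets in $\mathbb R^d$, multiplied by $\mathbb R^{M-d}$, give an instance with $U_i=I$. It therefore suffices to prove the bound $\Omega(m_b\sqrt{n_b/\ln(mN)})$ for $m_b$ sets in $\mathbb R^{n_b}$, separately for $b=1,2$.

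Put $J:=\lfloor(n_b/(108\ln(mN)))^{1/2}\rfloor$. If $J\ge8$, apply Theorem 4.2. Otherwise the required bound is $\Omega(m_b)$. Let one set, chosen at random, be $B(\pm2e_1,1)$ with a random sign, and let the others be the whole space. An algorithm with fewer than $m_b/6$ evaluations then succeeds with probability less than $1/6+1/2$. $\square$

## 5. Applications and special cases

Taking $r=d=1$ and $T_1=I$ in Problem 1.1 gives the convex feasibility problem. The proof of Theorem 3.7 uses the operators only through separation queries. It therefore shows that a point in an intersection of $m$ closed convex sets, each given by its own separation oracle, can be found under Condition 1.2 with an expected number of

$$O\big(m\sqrt N\,L\ln(mNL)\big)+(NL\ln m)^{O(1)}$$

queries. In particular, this covers the subgradient projectors and the $E$-$\delta$ operators of [13]. No closedness assumption on the operators is needed.

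For the multiple-sets split feasibility problem with orthogonal projections, the interior point assumption can be dropped at the price of an approximate solution.

**Corollary 5.1.** *Suppose that all the operators in Problem 1.1 are orthogonal projections, that $\Gamma$ meets $B(0,R)$, and that $0<\varepsilon\le R$. Then a point $x$ with $\operatorname{dist}(x,C_i)\le\varepsilon$ and $\operatorname{dist}(Ax,Q_j)\le\varepsilon\|A\|$ for all $i$ and $j$ can be found with an expected number of projections bounded by (3), with $L=\ln(256NR/\varepsilon)$.*

**Proof.** The projections onto $C_i+B(0,\varepsilon)$ and onto $Q_j+B(0,\varepsilon\|A\|)$ are each obtained from one projection onto the original set. The enlarged problem satisfies Condition 1.2 with the radii $2R$ and $\varepsilon$. $\square$

Our results also supply the dependence on the dimension in the problem studied in [11]. Let $f_1,\dots,f_m$, $m\ge2$, be convex $1$-Lipschitz functions on $\mathbb R^N$, and suppose that $f:=\max_if_i$ has a minimizer in $B(0,R)$. A query returns the value and a subgradient of one $f_i$ at one point. Given $0<\varepsilon\le R$, the task is to find, with probability at least $2/3$, a point $x$ with $f(x)\le\min f+\varepsilon$.

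**Corollary 5.2.** *Put $\Lambda:=\ln(2mNR/\varepsilon)$. The task can be accomplished with*

$$m\min\big\{\sqrt N,(R/\varepsilon)^{2/3}\big\}\,\Lambda^{O(1)}+(N\Lambda)^{O(1)}$$

*queries. In the worst case it requires more than $mJ/16$ queries, where*

$$J:=\Big\lfloor\min\Big\{\sqrt{N/(108\ln(mN))},\ \big(R/(6\varepsilon)\big)^{2/3}\Big\}\Big\rfloor,$$

*provided that $J\ge8$.*

**Proof.** If $(R/\varepsilon)^{2/3}\le\sqrt N$, the upper bound is [11, Theorem 2], whose additive term is $(R/\varepsilon)^{8/3}\le N^2$ up to logarithmic factors.

Otherwise we bisect the interval $[f(0)-R,f(0)]$. At a level $t$, one query answers a separation query for $\{x\mid f_i(x)\le t\}$. If $t\ge\min f+\varepsilon/2$, these sets satisfy Condition 1.2 with the radii $2R$ and $\varepsilon/2$. Make $O(\Lambda)$ of the budgeted runs from the proof of Theorem 3.7. Take $t$ as the new upper endpoint if a verified point is found, and as the new lower endpoint otherwise.

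With probability at least $2/3$, the lower endpoint never exceeds $\min f+\varepsilon/2$. After $O(\Lambda)$ bisections the interval has length at most $\varepsilon/2$, and the best point found, the origin included, solves the task.

For the lower bound, scale the sets of Theorem 4.2 by $\varepsilon$ and let $f_i:=\operatorname{dist}(\cdot,C_i)$. The value and a subgradient of $f_i$ at $x$ are determined by $P_{C_i}(x)$. $\square$

Thus, for sufficiently many functions, the optimal number of sweeps grows like $(R/\varepsilon)^{2/3}$ until $\varepsilon$ is about $RN^{-3/4}$, and remains at $\sqrt N$ for higher accuracies, up to logarithmic factors.

Two questions are not settled here. We have not determined the complexity when the number of operators is too small for the first term of (3) to dominate. Nor have we determined whether a deterministic algorithm can achieve (3).
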